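# Horizon-Optimal Logarithmic Regret for Model-Free Reward Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounded offline data can certify an upper bound on the optimal state values, which can then serve as a shaping potential. Li, Zhang and Bareinboim (2025) bound the regret of Q-learning with such a potential by $H^5\log K/\Delta$ per pseudo-suboptimal state-action pair and $H^6\log K/\Delta$ per remaining pair. Under the same condition on the potential, we give a model-free learner that lowers both factors to the optimal $H^3$, that is, $H^2$ per step. The potential brings two further savings. A pseudo-suboptimal pair pays its one-step variance in place of $H^2$. A pair reachable only through pseudo-suboptimal pairs pays $\log\log K$ in place of $\log K$. Lower bounds show that the horizon factor, the one-step price and the threshold for pseudo-suboptimality cannot be improved.

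## 1. Introduction

Potential-Based Reward Shaping (PBRS; Ng et al., 1999) passes prior knowledge to a reinforcement learning agent without changing which policies are optimal. The optimal value function would be the ideal potential, but offline data with unobserved confounders do not identify it. Li et al. (2025) observed that such data still bound it from above. They used this bound as the potential in Q-UCB (Jin et al., 2018), and their main theorem saves one factor of the horizon $H$ on pairs that the potential marks as poor.

Two questions remain. The first concerns the horizon. The latest model-free bounds involving individual gaps still charge up to $H^5\log K/\Delta$ for each step, state and action (Zhang et al., 2026a,b), whereas the lower bound is $H^2\log K/\Delta$ (Chen et al., 2025). The second concerns the potential. Once it rules out an action, the learner should not need to resolve everything behind that action, yet the bound of Li et al. charges $\log K$ for every pair.

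This paper answers both questions with one algorithm. Our contributions are the following.

- We design a learner with $O(SAH)$ memory that runs at two confidence levels, and uses the potential to decide when the lower level is enough (Algo. 1).
- We prove a finite-time regret bound with optimal horizon dependence in its gap terms, in which $\log K$ multiplies only the pairs that the potential fails to shield (Thm. 4.4).
- We prove lower bounds, including one that matches our $1/\Delta$ terms instance by instance when every first mistake is pseudo-suboptimal (Thms. 5.1 and 5.2).

Related work and the origins of our techniques are in App. A. Proofs are in Apps. B and C.

**Notations.** There are $S$ states, $A$ actions, $H$ steps and $K$ episodes. We include the step $h$ in the state $s$, so the set $\mathcal Z$ of pairs $z=(s,x)$ has $SAH$ elements. Functions of the state vanish at step $H+1$. We write $\operatorname{avg}_B$ for an average over $B$, and $a_+=\max\{a,0\}$. The constants in $\lesssim$, and those denoted $C$, depend only on the parameter $\lambda$ of Def. 2.1.

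## 2. Challenges of Exploring with an Optimistic Potential

Under online interventions, a confounded MDP is an ordinary episodic MDP. The initial state has a fixed distribution. Playing $z$ yields a reward $y\in[0,1]$ and a next state $s'$ with joint law $P_z$. Let $r(z)=\mathbb E y$ and $P_zf=\mathbb Ef(s')$.

The gap of $z$ is $\Delta(z)=V^*(s)-Q^*(z)$, and $\Delta_{\min}$ is the least positive gap. By telescoping, the expected regret equals the expected sum of the gaps of all pairs played. PBRS changes neither gaps nor regret, so we work on the original reward scale.

We assume the *conservative optimism* condition of Li et al.: the given potential satisfies $V^*\le\phi\le H$. By truncating it, we may assume $\phi\le H-h+1$ at step $h$. The *look-ahead value* and the *slack* of $z$ are
$$F(z)=r(z)+P_z\phi,\qquad \varepsilon(z)=F(z)-Q^*(z)\ge0 .$$
The one-step variance and the largest total variance are
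$$\sigma^2(z)=\operatorname{Var}\big(y+V^*(s')\big),\qquad \Psi(s)=\max_\pi\mathbb E_\pi\Big[\sum_{t\ge h}\sigma^2(z_t)\,\Big|\,s_h=s\Big].$$
Let $\mathbb V$ be the maximum of $\Psi$ over reachable states. Always $\mathbb V\le H^2$ (Lem. B.3).

**Definition 2.1 (Pseudo-Suboptimal Pairs).** Fix $\lambda\in(0,1)$ and $\gamma\in(0,1]$. Then
$$\mathrm{Sub}=\big\{z:\ \Delta(z)-\varepsilon(z)\ge\max\{\lambda\Delta(z),\gamma\}\big\}.$$

Since $\Delta(z)-\varepsilon(z)=V^*(s)-F(z)$, these pairs look suboptimal even if the future is worth as much as $\phi$ allows. This is the criterion of Gupta et al. (2022) with a relative margin. It differs from the variant used by Li et al.

**Definition 2.2 (Live Pairs and Path Gaps).** A *path* is a sequence $z_1,\dots,z_h$ that begins an episode with positive probability under some policy. Its *cost* is $\sum_t\Delta(z_t)$. It is *open* if $z_1,\dots,z_{h-1}\notin\mathrm{Sub}$.

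- $\mathrm{Live}$ is the set of endpoints of open paths. All other pairs are *shielded*.
- $g_0(z)$ is the least positive cost of a path ending at $z$, and $g_1(z)$ is the same for open paths. An empty minimum is $\infty$.
- A pair is *on-path* if it ends a path of cost zero, and *off-path* otherwise.

Thus $g_1(z)\ge g_0(z)\ge\max\{\Delta(z),\Delta_{\min}\}$. The learner knows none of these objects.

**Example 1 (Corridor).** Let $S\ge4$, $A\ge3$, $H\ge8\log_2S$, $H'=\lfloor H/2\rfloor$ and $0<\delta\le1/3$. There are three absorbing states, called good, bad and safe, and corridor states $0,\dots,S-4$.

- At step 1, from a fixed initial state, one action pays $\delta$ and leads to the safe state. The others lead to corridor state $0$.
- At steps $2,\dots,H-H'$, two actions move from corridor state $j$ to $2j$ and $2j+1$ modulo $S-3$. The other actions are *gambles*, leading to the good or bad state with equal probability.
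- In the last $H'$ steps the state stays fixed. The good state pays $1$ per step, the bad state $0$, and all others $1/2$.

There are no other rewards. The only mistake is to enter the corridor, and its gap is $\delta$.

For $0<a\le2\delta$, let $\phi=V^*+a$ at step 1 and in the corridor up to step $H-H'$, and let $\phi=V^*$ elsewhere. If $a\le(1-\lambda)\delta$ and $\gamma\le\lambda\delta$, the whole corridor is shielded. $\blacksquare$

The difficulty is that $F(z)$ is unknown. In general, a pair in $\mathrm{Sub}$ must be tried about $\sigma^2(z)\log K/\Delta^2(z)$ times, and each of those episodes must be finished somehow. Finishing them arbitrarily can cost order $\log K/\Delta^2$. Finishing them with ordinary optimism starts exploring the shielded pairs at confidence level $\log K$. We therefore finish them with a second, less demanding learner.

## 3. Shaping with Two Confidence Levels

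We run two learners: a *certifier* ($m=1$) and a *scout* ($m=0$). Let $c\ge1$ be the absolute constant of Lem. B.1, and let $\eta$ be the reciprocal of a positive integer. Set $\iota_m=\log N_m$, where
$$N_1=3SAHK,\qquad M=\lceil17c^2H^2\iota_1/\gamma^2\rceil,\qquad N_0=3SAHM/\eta .$$
The default choice is $\gamma=1/\iota_1$ and $\eta\in\{1,1/H\}$. It gives $\iota_0\lesssim\log(3SAH\iota_1)\lesssim\iota_1$, so $\iota_0$ grows like $\log\log K$.

For $X_1,\dots,X_n\in[0,H]$, define the confidence radius
$$\operatorname{rad}_m(X)=\frac cn\Big(\sqrt{\iota_m\textstyle\sum_{l=2}^n(X_l-X_{l-1})^2}+H\iota_m\Big).$$

**Streams.** Learner $m$ has tables $Q_m,V_m$. At each pair $z$ it receives a *stream* of samples, denoted $(z,m)$. The stream is cut into *batches* of lengths $L_1=H$ and $L_{j+1}=\lfloor(1+1/H)L_j\rfloor$. *Epoch* $t$ consists of batches $(t-1)H+1,\dots,tH$. Let $\kappa_1=1$, and let $\kappa_t$ be the episode following the completion of epoch $t-1$ of this stream.

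**Refined potentials.** Drop the index $m$. Let $V^k$ be the value table at the start of episode $k$; it never increases with $k$. Let $\lceil\cdot\rceil_\eta$ round up to a multiple of $\eta$. For $k\ge\kappa_t$, define
$$R_t^k=\min\big\{\lceil V^{\kappa_t}\rceil_\eta,\ \lceil V^k\rceil_\eta+\eta\big\}.$$
This function is non-increasing in $k$, and $0\le R^k_t-V^k\le2\eta$.

**Updates.** Suppose a batch $B$ in epoch $t+1$ has just been completed, and let $W$ be epoch $t$. For a sample $(y_l,s'_l)$ collected in episode $k_l$, put $V_l=V^{k_l}$, $R_l=R_t^{k_l}$ and $X_l=y_l+R_l(s'_l)\in[0,H]$. Compute
$$
\begin{aligned}
Q'&=\operatorname{avg}_B\big(y_l+V_l(s_l')\big)+cH\sqrt{\iota/|B|},\\
Q''&=\operatorname{avg}_WX_l+\operatorname{rad}\big((X_l)_{l\in W}\big)+\operatorname{avg}_B(V_l-R_l)(s_l')+c\eta\sqrt{\iota/|B|},
\end{aligned}
$$
and set $Q(z)\leftarrow\min\{Q(z),Q',(Q'')_+\}$. In the first epoch $Q''$ is omitted.

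**Look-ahead.** Let $n(z)$ count the certifier's earlier selections of $z$. Let $\hat F(z)$ be the mean of $y+\phi(s')$ over those selections, and let $\beta(z)$ be the minimum of $H$ and $\operatorname{rad}_1$ of the same sequence. If $n(z)=0$, take $\hat F(z)=0$ and $\beta(z)=H$. The certifier's index is $\tilde Q=\min\{Q_1,\hat F+\beta\}$.

> **Algorithm 1: Two-Level Q-UCB Shaping.** Input: $\phi,K,\lambda,\gamma,\eta$.
>
> Initialize $Q_0=Q_1=H$ and $V_0=V_1=\phi$. The certifier starts every episode.
>
> 1. While the certifier is in control at $s$, it selects $z=(s,x)$ maximizing $\tilde Q$. Before seeing the outcome, it declares a *hand-over* if
> $$n(z)<M\quad\text{and}\quad\hat F(z)-Q_0(z)\le2\beta(z)/\lambda .$$
> It then plays $z$. The outcome joins stream $(z,0)$ in a hand-over, and stream $(z,1)$ otherwise.
> 2. After a hand-over, the scout chooses the remaining actions greedily from $Q_0$. Their outcomes join the scout's streams.
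> 3. When the episode ends, process completed batches and update $n,\hat F,\beta$. At each visited state, set $V_0(s)\leftarrow\min\{V_0(s),\max_xQ_0(s,x)\}$ and $V_1(s)\leftarrow\min\{V_1(s),\max_x\tilde Q(s,x)\}$.

The test postpones high-confidence exploration behind $z$ until the estimated slack exceeds the one-step uncertainty.

No old table needs to be stored. Indeed, $R_t^k(s)$ equals $\lceil V^k(s)\rceil_\eta$, plus $\eta$ if this rounded value has changed since $\kappa_t$. One time stamp per state and a constant number of running sums and stamps per stream suffice, so the memory is $O(SAH)$ numbers.

## 4. Horizon-Optimal Online Learning with PBRS

Let $\mathcal E_m$ be the concentration event of learner $m$, defined in App. C.1. It has probability at least $1-N_m^{-10}$. For either learner, write $d^k=V^k-V^*$ for its error and $\bar d^k=d^k\mathbf 1[d^k>\eta]$ for the large part of that error. As before, $d_l=d^{k_l}$.

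**Lemma 4.1 (Optimism and Estimation Error).** On $\mathcal E_m$, we always have $Q_m\ge Q^*$ and $V_m\ge V^*$. On $\mathcal E_1$, also $\tilde Q\ge Q^*$. Suppose the $i$-th sample of stream $(z,m)$ is being collected, with $i>H$, and the preceding batch $B$ lies in epoch $t+1$. Then, on $\mathcal E_m$,
$$Q_m(z)-Q^*(z)\le\operatorname{avg}_Bd_l(s'_l)+C\sqrt{H^3\iota_m/i}.\tag{1}$$
If $i>23H^3\iota_m$, then also
$$Q_m(z)-Q^*(z)\le\operatorname{avg}_Bd_l(s'_l)+C\Big(\sqrt{\tfrac{(\sigma^2(z)+H\eta^2)\iota_m}{i}}+\tfrac{H\iota_m}{i}+P_z\bar d^{\kappa_t}\Big).\tag{2}$$

The next lemma shows that the certifier never continues past $\mathrm{Sub}$, and that every hand-over has a controlled error. Let
$$\tau(z,i)=\sigma(z)\sqrt{\iota_1/i}+H\min\{1,\iota_1/i\}.$$

**Lemma 4.2 (Hand-Overs).** On $\mathcal E_0\cap\mathcal E_1$, suppose the certifier selects $z$ for the $i$-th time.

- (a) If $z\in\mathrm{Sub}$, it hands over, and $\Delta(z)\lesssim\tau(z,i)$.
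- (b) If it hands over, then $\tilde Q(z)-Q^*(z)\le2\big(Q_0(z)-Q^*(z)\big)+C\tau(z,i)$.

It remains to add up these errors without losing powers of $H$. A *visit* $v$ is one step of one episode. It has a pair $z_v$, a gap $\Delta(v)$ and, before step $H$, a successor $v^+$. Each visit belongs to exactly one stream.

Given thresholds $q_0,q_1\ge H$, call a visit in stream $(z,m)$ *mature* if its rank there exceeds $q_m$. For a mature visit $v$ before step $H$, with preceding batch $B$, set $\alpha(v,p^+)=1/|B|$ for every $p\in B$. All other entries of $\alpha$ are zero. Each row of $\alpha$ sums to $0$ or $1$. Each column sums to at most $\max_j L_{j+1}/L_j\le1+1/H$.

**Lemma 4.3 (From Local Errors to Path Gaps).** Consider a run in which the certifier's choices in each episode form an open path. Let $\mathcal D\subseteq\mathrm{Sub}$, and suppose the certifier always hands over on $\mathcal D$. Suppose nonnegative functions $u,\xi,w$ satisfy, at the $i$-th visit $v$ of every stream $(z,m)$,
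$$u(v)+\Delta(v)\le\sum_{v'}\alpha(v,v')u(v')+\sqrt{\frac{w(z)\iota_m}i}+\sqrt{\frac{w(z)\iota_1}{i'}}+\xi(v).\tag{3}$$
The second root is present only if $v$ is the $i'$-th hand-over at $z$ and $z\notin\mathcal D$. Define $T(v)=w(z_v)+\sum_{v'}\alpha(v,v')T(v')$ and $T^*=\max_vT(v)$. Then
$$\sum_v\Delta(v)\lesssim T^*\Big(\sum_{z\notin\mathcal D}\frac{\iota_1}{g_1(z)}+\sum_z\frac{\iota_0}{g_0(z)}\Big)+H^2\sum_{(z,m)\text{ nonempty}}q_m+\sum_v\xi(v).$$

Together these lemmas give our main result.

**Theorem 4.4 (Regret Bound of Algo. 1).** Let $\phi$ be conservatively optimistic. Put $\mathbb V_\eta=\mathbb V+H^2\eta^2\le2H^2$, and
$$
\operatorname{price}(z)=\begin{cases}
\mathbb V_\eta/g_1(z),& z\notin\mathrm{Sub},\\[4pt]
\min\Big\{\dfrac{\mathbb V_\eta}{g_1(z)},\ \dfrac{\sigma^2(z)}{\Delta(z)}+H\log\dfrac{eH}{\Delta(z)}\Big\},& z\in\mathrm{Sub}.
\end{cases}
$$
For every $K$,
$$\boxed{\ \mathbb E[\operatorname{Regret}(K)]\lesssim\iota_1\sum_{z\in\mathrm{Live}}\Big(\operatorname{price}(z)+\frac{H^5}\eta\Big)+\iota_0\sum_{z\in\mathcal Z}\Big(\frac{\mathbb V_\eta}{g_0(z)}+\frac{H^5}\eta\Big).\ }\tag{4}$$
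The same algorithm also satisfies
$$\mathbb E[\operatorname{Regret}(K)]\lesssim H^4\sum_{z}\Big(\frac{\iota_1}{g_1(z)}+\frac{\iota_0}{g_0(z)}\Big)+H^4SA.\tag{5}$$

Li et al. index pairs without the step and use $\Delta(s,x)=\min_h\Delta_h(s,x)$. Their sum is finite only if zero gaps receive a positive surrogate, and we use the customary $\Delta_{\min}$. In that notation, with $\eta=1$ and $\gamma=1/\iota_1$, Eq. (4) implies
$$\mathbb E[\operatorname{Regret}(K)]\lesssim\sum_{s,x}\frac{H^3\iota_1}{\Delta(s,x)}+H^6SA\,\iota_1 ,$$
even after discarding all savings from the potential. Eq. (5) is $O(\sum_{s,x}H^5\iota_1/\Delta(s,x))$. So for every $K$, our learner also attains the better of their two rates on all pairs, with no additive term.

The table lists the factor multiplying $\log K/\Delta(z)$ for a suboptimal step-indexed pair. Here $\mathbb Q_h^*$ is the largest one-step variance at step $h$, $b$ is a free parameter of that bound, and $\mathrm{Var}^{\mathrm c}_{\max}\ge\mathbb V$ is a conditional total variance.

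| Result | Model-free | Factor |
|---|---|---|
| Li et al. (2025), averaged over steps | yes | $H^4$ or $H^5$, with the smallest gap over steps |
| Xu et al. (2021); Zhang et al. (2026a) | yes | $H^5$ |
| Zhang et al. (2026b) | yes | $(\mathbb Q_h^*+b^2)H^3$, up to $H^5$ |
| Chen et al. (2025) | no | $\min\{H^2\log K,\mathrm{Var}^{\mathrm c}_{\max}\}$ |
| **Thm. 4.4**, $\eta=1/H$ | yes | $\mathbb V+1$ if live, $\sigma^2(z)$ if pseudo-suboptimal, $0$ if shielded |

## 5. Limits of Shaping with Optimistic Potentials

An algorithm, which may be model-based and may know $K$, is *$\phi$-consistent* if its expected regret is $o(K^\theta)$ for every $\theta>0$ on every MDP with $V^*\le\phi$. In this section Algo. 1 uses $\eta=1$ and $\gamma=1/\iota_1$. It is $\phi$-consistent by Thm. 4.4.

Let $\mathcal F$ be the set of *first mistakes*: suboptimal pairs that end a path whose earlier gaps are all zero.

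**Theorem 5.1 (The One-Step Price Is Instance-Optimal).** If $\phi>V^*$ at all steps $h\le H$, every $\phi$-consistent algorithm satisfies
$$\liminf_{K\to\infty}\frac{\mathbb E[\operatorname{Regret}(K)]}{\log K}\ge\sum_{z\in\mathcal F}\Big(\frac{\sigma^2(z)}{\Delta(z)}-4H\Big)_+ .$$
If $\varepsilon(z)\le(1-\lambda)\Delta(z)$ for all $z\in\mathcal F$, Algo. 1 satisfies
$$\limsup_{K\to\infty}\frac{\mathbb E[\operatorname{Regret}(K)]}{\log K}\lesssim\sum_{z\in\mathcal F}\Big(\frac{\sigma^2(z)}{\Delta(z)}+H\log\frac{eH}{\Delta(z)}\Big)+H^5|\mathrm{Live}| .$$

**Theorem 5.2 (The Threshold and the Horizon Factor Are Sharp).** Consider Example 1.

- (a) If $a>\delta$, every $\phi$-consistent algorithm has $\liminf_K\mathbb E[\operatorname{Regret}(K)]/\log K\gtrsim SAH^3/\delta$.
- (b) If $a\le(1-\lambda)\delta$, Algo. 1 has $\limsup_K\mathbb E[\operatorname{Regret}(K)]/\log K\lesssim AH\log(eH/\delta)+AH^6$.

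Part (a) matches Eq. (4) up to a constant when $\delta\le H^{-3}$. In part (b), the dependence on $S$ disappears and the dependence on $1/\delta$ becomes logarithmic. Since $\lambda$ may be any fixed number in $(0,1)$, the change occurs exactly where the slack equals the gap.

## 6. Conclusion

With an optimistic potential, a model-free learner can attain the optimal horizon factor in its gap terms, pay a one-step price for pseudo-suboptimal actions, and pay only $\log\log K$ for the pairs they shield.

We do not claim that Eq. (4) is optimal on every instance. Its additive $H^5$ may be loose, and it charges optimal pairs that can follow a mistake along an open path. Shielding also relies on a single look-ahead step, so it does not exploit several small gaps that together exceed the slack.

## A. Related Work

**Reward Shaping and Value Advice.** Gupta et al. (2022) introduced pseudo-suboptimal pairs and the idea of discarding the states behind them. Reboul and Halconruy (2025) extend this to learned value envelopes. Both use model-based learners and obtain $\sqrt K$-type bounds. Golowich and Moitra (2022) obtain gap-dependent gains from advice on $Q^*$. Such advice can exclude an action without trying it, which a state potential generally cannot (Thm. 5.1).

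**Gap-Dependent Regret.** Yang et al. (2021) proved a bound of order $H^6SA\log K/\Delta_{\min}$ for Q-learning. Zheng et al. (2025) lowered the worst-case factor to $H^5$.

The closest model-free result is Zhang et al. (2026b). Its additive term is $H^6SA\iota_1^2/b$, against our $H^6SA\iota_1/\eta$. However, its parameter $b$ occurs only in the analysis, while our $\eta$ is an input. The bound of Xu et al. (2021), as repaired by Zhang et al. (2026a), charges optimal pairs only where optimal actions are tied. Either bound can therefore be smaller than ours on some instances.

Our $g_0$ is a pathwise relative of the return gaps of Dann et al. (2021).

**Techniques.** We build on the following ideas.

- The batch schedule and the reference-advantage estimator come from Zhang et al. (2020); see also G. Li et al. (2021).
- Passing weights through Q-learning updates follows Yang et al. (2021) and Zhang et al. (2026a). Clipping follows Simchowitz and Jamieson (2019).
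- The self-bounding step with total variance adapts an argument of Chen et al. (2025). Lem. B.3 is a form of the total-variance bound used by Azar et al. (2017).
- Guiding high-confidence tests with low-confidence estimates is familiar from asymptotically optimal algorithms (Dong and Ma, 2023).
- The lower bounds use the method of Lai and Robbins (1985). Example 1 draws on constructions of Domingues et al. (2021) and Xu et al. (2021).

To our knowledge, the hand-over test, the time-stamped rounded reference and the accounting in Lem. 4.3 are new.

## B. Useful Results for Proofs

We use Azuma's inequality and the following form of Freedman's inequality (Beygelzimer et al., 2011, Thm. 1). For martingale differences $|Y_l|\le b$ and a fixed $\theta\in(0,1/b]$, with probability at least $1-\delta$,
$$\textstyle\sum_{l\le n}Y_l\le\theta\sum_{l\le n}\mathbb E_lY_l^2+\log(1/\delta)/\theta .$$
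Here $\mathbb E_l$ conditions on everything before the $l$-th outcome.

**Lemma B.1 (Concentration).** There is an absolute constant $c\ge1$ with the following property. Let $N\ge3$, $\iota=\log N$ and $n\le N$, and let $X_1,\dots,X_n\in[0,b]$ be adapted. With probability at least $1-N^{-20}$:

- (a) $|\operatorname{avg}(X_l-\mathbb E_lX_l)|\le\frac c2b\sqrt{\iota/n}$.
- (b) Each of $\sum X_l$ and $\sum\mathbb E_lX_l$ is at most twice the other plus $O(b\iota)$.
- (c) If $b=H$ and $a\in[0,H]$ is fixed, then
$$|\operatorname{avg}(X_l-\mathbb E_lX_l)|\le\operatorname{rad}(X)\lesssim\tfrac1n\Big(\sqrt{\iota\textstyle\sum\mathbb E_l(X_l-a)^2}+H\iota\Big).$$

*Proof.* Part (a) is Azuma's inequality. Part (b) is Freedman's inequality with $\theta=1/(2b)$, since $\operatorname{Var}_lX_l\le b\,\mathbb E_lX_l$.

For (c), a union bound over $\theta=2^{-j}/H$, $0\le j\le n$, gives
$$\textstyle|\sum(X_l-\mathbb E_lX_l)|\lesssim\sqrt{\iota\sum\operatorname{Var}_lX_l}+H\iota .$$
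Let $D=\sum_{l\ge2}(X_l-X_{l-1})^2$. For $l\ge2$ we have $\operatorname{Var}_lX_l\le\mathbb E_l(X_l-X_{l-1})^2$. Applying (b) to these squares gives $\sum\operatorname{Var}_lX_l\lesssim D+H^2\iota$, which proves the first inequality for large $c$. The second follows from $D\le4\sum(X_l-a)^2$ and another use of (b). $\square$

**Lemma B.2 (Batch Sizes).** If sample $i$ lies in batch $j$, then $i/(3H)\le L_j\le H+i/H$. The lengths of batches at most $3H$ positions apart differ by a factor of at most $e^3$. The first $2H+1$ batches hold at most $23H^2$ samples.

*Proof.* Since $L_j\ge H$, we have $1+\frac1{2H}\le L_{j+1}/L_j\le1+\frac1H$. The lower ratio gives $\sum_{j'\le j}L_{j'}\le(2H+1)L_j$. Summing $L_{j'+1}-L_{j'}\le L_{j'}/H$ over $j'<j$ gives $L_j\le H+i/H$. The upper ratio gives the last two claims, because $(2H+1)He^2\le23H^2$. $\square$

**Lemma B.3 (Total Variance).** For all $z=(s,x)$, we have $\sigma^2(z)+P_z\Psi\le\Psi(s)\le H^2$.

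*Proof.* The first inequality follows from the Bellman equation for $\Psi$. Let $U=V^*(2H-V^*)\le H^2$. Expanding the variance gives
$$\sigma^2(z)+P_zU-U(s)=\mathbb E\big[y\big(y+2V^*(s')-2H\big)\big]+\Delta(z)\big(V^*(s)+Q^*(z)-2H\big)\le0 .$$
Backward induction gives $\Psi\le U$. $\square$

## C. Proof Details

### C.1. Optimism and Estimation Error (Lem. 4.1)

Fix a learner and drop its index. For each stream and epoch $t$, define
$$f_t=\big(\lceil V^{\kappa_t}\rceil_\eta-V^*\big)\mathbf 1[0\le d^{\kappa_t}\le\eta]\in[0,2\eta].$$
Let $\mathcal E_m$ be the event that the following parts of Lem. B.1 hold, with $N=N_m$, for every stream of learner $m$.

- Part (a) holds on each completed batch for $y_l+V^*(s'_l)$ and $\Psi(s'_l)$. If the batch is in epoch $t+1\ge2$, it also holds for $(R_l-V_l)(s'_l)$ and $f_t(s'_l)$.
- Part (b) holds on each prefix for $\bar d_l(s'_l)$.
- Part (c) holds on each completed epoch for $X_l$, with $a=Q^*(z)$.

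In $\mathcal E_1$ we also include part (c) for every prefix of every look-ahead sequence $y+\phi(s')$, with $a=F(z)$. In particular, $|\hat F-F|\le\beta$ on $\mathcal E_1$.

Stream membership and all the functions above are determined before the corresponding outcome is drawn. So Lem. B.1 applies, after padding unfinished sequences with zeros.

The certifier's sequences have length at most $K$. Each pair has at most $M$ hand-overs, so the scout's streams have length at most $SAHM$. There are at most $3N_m^2$ statements in all, and hence $\Pr(\mathcal E_m)\ge1-N_m^{-10}$.

*Optimism.* We use induction over episodes. The initial tables are optimistic. If all earlier value tables are optimistic, then $Q'\ge Q^*(z)$ by part (a). Since $W$ precedes $B$ and $R_l$ is non-increasing in $l$,
$$Q''\ge r(z)+\operatorname{avg}_WP_zR_l+\operatorname{avg}_BP_z(V_l-R_l)\ge r(z)+\operatorname{avg}_BP_zV_l\ge Q^*(z).$$
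For the certifier, also $\hat F+\beta\ge F\ge Q^*$. Thus every update preserves optimism.

*Eq. (1).* Lem. B.2 gives $|B|\ge i/(6H)$. Write $V_l=V^*+d_l$ in $Q'$ and apply part (a).

*Eq. (2).* Lem. B.2 gives $t\ge2$ and $|W|\gtrsim i$. Put $\rho=P_z\bar d^{\kappa_t}$.

At a state with $d^{\kappa_t}\le\eta$, optimism gives $V^{\kappa_t}\le V_l+\eta$, so $R_l=\lceil V^{\kappa_t}\rceil_\eta$. At any other state, $0\le R_l-V^*\le d^{\kappa_t}+\eta\le2d^{\kappa_t}$. Therefore
$$f_t\le R_l-V^*\le f_t+2\bar d^{\kappa_t}\qquad(l\in W\cup B).\tag{6}$$
It follows that $\mathbb E_l(X_l-Q^*(z))^2\lesssim\sigma^2(z)+\eta^2+H\rho$. Using $\sqrt{H\rho\iota/i}\le\rho+H\iota/i$, the radius in $Q''$ satisfies
$$\operatorname{rad}\lesssim\sqrt{(\sigma^2(z)+\eta^2)\iota/i}+H\iota/i+\rho .$$
Eq. (6) also gives
$$
\begin{aligned}
\operatorname{avg}_WX_l&\le Q^*(z)+P_zf_t+2\rho+\operatorname{rad},\\
\operatorname{avg}_B(V_l-R_l)(s'_l)&\le\operatorname{avg}_Bd_l(s'_l)-P_zf_t+c\eta\sqrt{\iota/|B|}.
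\end{aligned}
$$
Substitute both bounds into $Q''$. The terms $P_zf_t$ cancel, and Eq. (2) follows. $\square$

### C.2. Hand-Overs (Lem. 4.2)

We suppress the argument $z$. The standard deviation of $y+\phi(s')$ is at most $\sigma+\sqrt{H\varepsilon}$, because $0\le\phi-V^*\le H$. For $i>\iota_1$, Lem. B.1(c) and the AM–GM inequality give
$$\beta\le\lambda\varepsilon/6+C\tau(z,i).\tag{7}$$
This also holds for $i\le\iota_1$, since then $\beta\le H\le\tau(z,i)$.

(a) The selected pair maximizes an optimistic index, so $V^*(s)\le\tilde Q\le F+2\beta$. Hence
$$\max\{\lambda\Delta,\gamma\}\le\Delta-\varepsilon\le2\beta.$$
For $n\ge1$, the definition of $\beta$ gives $\beta\le2cH\sqrt{\iota_1/n}$. Thus $n\le16c^2H^2\iota_1/\gamma^2<M$. The scout's optimism gives
$$\hat F-Q_0\le\varepsilon+\beta\le(1-\lambda)\Delta+\beta\le2\beta/\lambda .$$
Both hand-over conditions hold. Finally, Eq. (7) gives $\lambda\Delta\le2\beta\le\lambda\Delta/3+C\tau$, so $\Delta\lesssim\tau$.

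(b) Let $\chi=\hat F+\beta-Q^*$. Then $\chi\ge\varepsilon$ and $\chi\ge\tilde Q-Q^*$. The hand-over test and Eq. (7) give
$$\chi\le Q_0-Q^*+3\beta/\lambda\le Q_0-Q^*+\chi/2+C\tau .$$
Rearranging proves the claim. $\square$

### C.3. From Local Errors to Path Gaps (Lem. 4.3)

The argument is deterministic. Let $g(v)=g_1(z_v)$ if the certifier chose $v$, hand-overs included, and let $g(v)=g_0(z_v)$ otherwise. Let $G(v)\le H^2$ be the cost of the episode up to and including $v$.

Every visit $p$ in a stream $(z,m)$ satisfies
$$g_m(z)\le g(p),\qquad g(p)\le G(p)\ \text{ if $z$ is off-path},\qquad g(p^+)\le g_m(z)+\Delta(p^+).\tag{8}$$
The first inequality holds because $g_0\le g_1$. The second uses the episode itself as a path. For the third, note that learner $m$ chooses $p^+$, and extend a cheapest path to $z$ by one pair. When $m=1$, the openness hypothesis gives $z\notin\mathrm{Sub}$, so the extension is open.

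*Step 1: weights.* Proceeding forward in $h$, define the inflow $I$, the weight $\omega$ and the added weight $J$ by
$$I(v')=\sum_v\omega(v)\alpha(v,v'),\qquad\omega(v')=\max\{I(v'),\mathbf 1[z_{v'}\text{ off-path}]\},\qquad J=\omega-I .$$
The column sums of $\alpha$ give $\omega\le(1+1/H)^H\le e$. By Eq. (8),
$$\alpha(v,v')>0\ \Longrightarrow\ g(v')\le g(v)+\Delta(v').\tag{9}$$
By induction, $g(v)<\infty$ whenever $\omega(v)>0$. We use the convention $0\cdot\infty=0$.

Let $\mathcal G=\sum_v\omega(v)\Delta(v)$. Suboptimal pairs are off-path, so $\sum_v\Delta(v)\le\mathcal G$. Multiply Eq. (3) by $\omega(v)$ and sum. Since $I\le\omega$ and $u\ge0$, the terms in $u$ can be dropped. This leaves
$$\mathcal G\le\sum_v\omega(v)\,b(v)+e\sum_v\xi(v),\tag{10}$$
where $b(v)$ is the sum of the roots in Eq. (3).

*Step 2: the cost of added weight.* Put $\Theta=H^2\sum_{(z,m)\text{ nonempty}}q_m$. We claim that
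$$\sum_vJ(v)g(v)\le3\mathcal G+3\Theta.\tag{11}$$
If $J(v)>0$, then $z_v$ is off-path and $J(v)\le1$. Suppose first that $v$ is at step 1 or follows an on-path pair. Then an open path of cost $\Delta(v)$ ends at $z_v$. This cost is positive, so $g(v)\le\Delta(v)$.

Otherwise $v=p^+$, where $p$ lies in batch $j$ of a stream $(z,m)$ with $z$ off-path. If $p$ has rank at least $q_m$ and batch $j+1$ is complete, every visit of that batch is mature and has weight at least $1$. Then $I(v)\ge L_{j+1}/L_j\ge1$, so $J(v)=0$.

Thus $p$ has rank below $q_m$ or lies in one of the last two started batches. If the stream has length $\ell$, Lem. B.2 leaves at most $3q_m+2\ell/H$ such visits $p$. By Eq. (8), each contributes at most $g_m(z)+\Delta(p^+)$, and
$$\Big(3q_m+\frac{2\ell}H\Big)g_m(z)\le3H^2q_m+\frac2H\sum_{p\in(z,m)}G(p).$$
Over all visits, $\sum_pG(p)\le H\sum_v\Delta(v)$. Summing over streams proves Eq. (11).

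*Step 3: weighted variance.* By Eq. (9),
$$\omega(v')g(v')\le J(v')g(v')+\omega(v')\Delta(v')+\sum_v\omega(v)g(v)\alpha(v,v').$$
Multiply by $T(v')$, sum over $v'$, and use $\sum_{v'}\alpha(v,v')T(v')=T(v)-w(z_v)$. After cancelling $\sum_v\omega(v)g(v)T(v)$, we obtain
$$\sum_v\omega(v)g(v)w(z_v)\le T^*(4\mathcal G+3\Theta).\tag{12}$$

*Step 4: self-bounding.* Call each stream a *class*. Also call the sequence of hand-overs at each $z\notin\mathcal D$ a class. A class $o$ at $z$ has $w_o=w(z)$. It has $(\iota_o,g_o)=(\iota_m,g_m(z))$ if it is stream $(z,m)$, and $(\iota_1,g_1(z))$ if it consists of hand-overs.

Each visit lies in at most two classes, and $g_o\le g(v)$ for $v\in o$. Let $\Omega_o=\sum_{v\in o}\omega(v)$, which is zero if $g_o=\infty$. The weights $\omega_1,\omega_2,\dots$ along a class lie in $[0,e]$, so
$$\sum_i\frac{\omega_i}{\sqrt i}\le\int_0^{\Omega_o/e}\frac{e\,dx}{\sqrt x}=2\sqrt{e\,\Omega_o}.$$
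Let $\Lambda=\sum_o\iota_o/g_o$. The Cauchy–Schwarz inequality and Eq. (12) give
$$\sum_v\omega(v)b(v)\lesssim\sum_o\sqrt{w_o\iota_o\Omega_o}\le\sqrt{\Lambda\sum_ow_og_o\Omega_o}\lesssim\sqrt{\Lambda T^*(\mathcal G+\Theta)} .$$
Substituting into Eq. (10) and applying AM–GM yields $\mathcal G\lesssim T^*\Lambda+\Theta+\sum_v\xi(v)$.

The streams $(z,1)$ with $z\in\mathcal D$ are empty and may be left out of $\Lambda$. Then $\Lambda$ is at most twice the bracket in the lemma. $\square$

### C.4. Regret Analysis (Thm. 4.4)

Let $\Gamma=\iota_1|\mathrm{Live}|+\iota_0SAH$. In Steps 1–3 we work on $\mathcal E_0\cap\mathcal E_1$. By Lem. 4.2(a), the certifier's choices form open paths, so it selects only live pairs.

Let $d(v)\ge0$ be the error $V_m(s)-V^*(s)$ of the learner that chose $v$. Put $u(v)=d(v)$ for the certifier and $u(v)=2d(v)$ for the scout. The value $V_m(s)$ never exceeds the index of the selected pair. With Lem. 4.2(b), this gives
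$$
u(v)+\Delta(v)\le\begin{cases}
Q_1(z)-Q^*(z)&\text{if the certifier chose $v$ and kept control},\\
2(Q_0(z)-Q^*(z))+C\tau(z,i')&\text{if $v$ is the $i'$-th hand-over at $z$},\\
2(Q_0(z)-Q^*(z))&\text{if the scout chose $v$}.
\end{cases}\tag{13}
$$
The middle line uses that $\tau(z,\cdot)$ is non-increasing. In every case $u(v)+\Delta(v)\le2H$.

Learner $m$ chooses the successors of the visits in stream $(z,m)$. So when Lem. 4.1 is substituted into Eq. (13) at a mature visit, the batch average becomes exactly $\sum_{v'}\alpha(v,v')u(v')$.

*Step 1: the coarse bound.* Take $q_0=q_1=H$ and $\mathcal D=\emptyset$. Since $\tau(z,i')\le2H\sqrt{\iota_1/i'}$, Eqs. (1) and (13) give Eq. (3) with $w=CH^3$ and $\xi=0$. At immature visits, Eq. (3) follows from $u+\Delta\le2H$. Here $T^*\lesssim H^4$, so Lem. 4.3 bounds $\sum_v\Delta(v)$ by the right side of Eq. (5).

*Step 2: large errors are rare.* Keep the choices of Step 1, and let $\theta_h=(H-h+1)\eta/(2H)$. At step $h$, convexity gives
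$$(u(v)-\theta_h)_+\le\sum_{v'}\alpha(v,v')(u(v')-\theta_{h+1})_++\sum_{\text{roots in (3)}}\Big(\text{root}-\frac\eta{4H}\Big)_+ .$$
For $a,x>0$ we have $\sum_i(a/\sqrt i-x)_+\le2a^2/x$. Hence the last terms total $O(H^4\Gamma/\eta)$ over all visits.

The column sums of $\alpha$ are at most $1+1/H$. By backward induction, the left side therefore totals $O(H^4\Gamma/\eta)$ at each step $h$. If $d(v)>\eta$, then $d(v)\le2(u(v)-\theta_h)$. Summing over $h$,
$$\sum_vd(v)\mathbf 1[d(v)>\eta]\lesssim H^5\Gamma/\eta.\tag{14}$$

Let $\rho(v)$ be the term $P_z\bar d^{\kappa_t}$ of Eq. (2), at visits where that equation applies. Such visits have $t\ge2$. By Lem. B.2, the number of visits of a stream that use a given $t$ is at most $e^3$ times the size of epoch $t-1$. Each sample $l$ of epoch $t-1$ has $\bar d_l\ge\bar d^{\kappa_t}$, because values never increase. Lem. B.1(b) and Eq. (14) now give
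$$\sum_v\rho(v)\lesssim\sum_{\text{streams}}\sum_lP_z\bar d_l\lesssim\sum_{\text{streams}}\sum_l\bar d_l(s'_l)+H\Gamma\lesssim H^5\Gamma/\eta.\tag{15}$$

*Step 3: the sharp bound.* Take $q_m=23H^3\iota_m$ and $w(z)=C(\sigma^2(z)+H\eta^2)$. Let $\mathcal D$ be the live pairs of $\mathrm{Sub}$ at which the second entry attains the minimum in $\operatorname{price}(z)$. We use the elementary inequality
$$H\min\{1,\iota/i\}\le\sqrt{H\eta^2\iota/i}+H\sqrt{\iota/i}\ \mathbf 1[i\le H\iota/\eta^2].\tag{16}$$
Eqs. (2), (13) and (16) give Eq. (3), where $\xi$ collects four contributions.

- Each immature visit contributes $2H$, for a total of $O(H^4\Gamma)$.
- The last term of Eq. (16) contributes a total of $O(H^{3/2}\Gamma/\eta)$.
- The terms $C\rho(v)$ contribute $O(H^5\Gamma/\eta)$, by Eq. (15).
- Each hand-over at $z\in\mathcal D$ contributes $C\tau(z,i')$.

For the last item, Lem. 4.2(a) shows that $z\in\mathcal D$ is selected $\ell\lesssim\iota_1(\sigma^2/\Delta^2+H/\Delta)$ times by the certifier. Since $\sigma,\Delta\le H$,
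$$\sum_{i\le\ell}\tau(z,i)\lesssim\sigma\sqrt{\iota_1\ell}+H\iota_1\log(e+\ell/\iota_1)\lesssim\iota_1\Big(\frac{\sigma^2}\Delta+H\log\frac{eH}\Delta\Big).$$

It remains to bound $T^*$. A mature visit has $|B|\ge H^2\iota_m$. Lems. B.1(a) and B.3 therefore give
$$\sigma^2(z_v)+\sum_{v'}\alpha(v,v')\Psi(s_{v'})\le\Psi(s_v)+C\mathbb V/H .$$
This also holds when the row of $v$ is zero. Backward induction yields $T^*\lesssim\mathbb V+H^2\eta^2$. Lem. 4.3 now bounds $\sum_v\Delta(v)$ by the right side of Eq. (4).

*Step 4: failure events.* The complement of $\mathcal E_1$ contributes at most $KH^2N_1^{-10}\le1$ to the expectation.

The event $\mathcal E_1\setminus\mathcal E_0$ needs more care, because $N_0$ is only polylogarithmic in $K$. The scout acts in at most $SAHM$ episodes, so the gaps of its choices total at most $H^2\cdot SAHM$.

For the certifier, delete all visits chosen by the scout. Keep the hand-overs as terminal visits that belong to no stream, with a zero row, no roots and $\xi=H$. The other visits satisfy Eq. (3) as in Step 1, which for them requires only $\mathcal E_1$.

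The proof of Lem. 4.3 applies to this collection with $g_0$ in place of $g_1$. Indeed, openness was used only in Eq. (8), which for $g_0$ needs no such hypothesis. Also, the predecessor of every retained visit lies in a certifier stream. So on $\mathcal E_1$,
$$\sum_v\Delta(v)\lesssim H^4\iota_1\sum_z\frac1{g_0(z)}+N_0^3 .$$
Multiply by $\Pr(\mathcal E_0^{\mathrm c})\le N_0^{-10}$ and use $N_0\ge H^3\iota_1/\eta$. The contribution is $O\big(1+\eta^2\sum_z1/g_0(z)\big)$, which both Eq. (4) and Eq. (5) absorb. $\square$

### C.5. Lower Bounds (Thms. 5.1 and 5.2)

**Lemma C.1 (Change of Measure).** Let $\mathcal M$ and $\mathcal M'$ both have optimal values at most $\phi$. Suppose they differ only at a pair $z$ that is off-path in $\mathcal M$, and the optimal return of $\mathcal M'$ is larger by some $\mu>0$. Then the number $n_K(z)$ of visits to $z$ by any $\phi$-consistent algorithm satisfies
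$$\liminf_{K\to\infty}\frac{\mathbb E_{\mathcal M}\,n_K(z)}{\log K}\ge\frac1{\mathrm{KL}(P_z\|P'_z)}.$$

*Proof.* Let $\nu_k$ be the probability that episode $k$ visits $z$, given the earlier history and the algorithm's internal randomness. It is the same function of these in both models. The conditional expected returns of that episode differ between the models by at most $H\nu_k$. So its conditional regret in $\mathcal M'$ is at least $(\mu-H\nu_k)_+$.

Let $\mathcal A=\{\sum_k\nu_k\le\mu K/(2H)\}$. On $\mathcal A$, these conditional regrets total at least $\mu K/2$. Consistency gives $\Pr_{\mathcal M'}(\mathcal A)=o(K^{\theta-1})$ for every $\theta>0$.

In $\mathcal M$, each episode that visits $z$ has cost at least $\Delta_{\min}$. Thus $\mathbb E_{\mathcal M}\sum_k\nu_k=o(K^\theta)$, and Markov's inequality gives $\Pr_{\mathcal M}(\mathcal A^{\mathrm c})=o(K^{\theta-1})$.

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Thm. 14.2) and the chain rule for KL divergence give
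$$\Pr\nolimits_{\mathcal M}(\mathcal A^{\mathrm c})+\Pr\nolimits_{\mathcal M'}(\mathcal A)\ge\tfrac12\exp\big(-\mathbb E_{\mathcal M}\,n_K(z)\cdot\mathrm{KL}(P_z\|P_z')\big).$$
Take logarithms, and then let $\theta\to0$. $\square$

*Proof of Thm. 5.1.* Only pairs $z\in\mathcal F$ with $\sigma^2\ge4H\Delta$ contribute to the lower bound. Fix one, and choose $0<\delta\le\Delta$ smaller than every value of $\phi-V^*$ at steps $h\le H$. Put $\zeta=y+V^*(s')-Q^*(z)$ and $\vartheta=(\Delta+\delta)/\sigma^2$. Define
$$dP_z'=(1+\vartheta\zeta)\,dP_z.$$
This is a probability law, since $\mathbb E\zeta=0$ and $|\vartheta\zeta|\le1/2$.

The optimal Q-value of $z$ becomes $V^*(s)+\delta$. No state value rises by more than $\delta$, so $\phi$ remains an upper bound. Some optimal policy of the original model reaches $s$ with positive probability, so the optimal return strictly increases.

Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, we have $\mathrm{KL}(P_z\|P'_z)\le(\Delta+\delta)^2/\sigma^2$. Apply Lem. C.1, let $\delta\to0$, multiply by $\Delta(z)$, and sum over $z$. This proves the lower bound.

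For the upper bound, $\gamma\to0$ implies $\mathcal F\subseteq\mathrm{Sub}$ for large $K$. An open path of positive cost must then end at its first mistake. Hence $g_1=\infty$ outside $\mathcal F$. Divide Eq. (4) by $\log K$ and use $\iota_0=o(\log K)$. $\square$

*Proof of Thm. 5.2.* (a) Every corridor state can be reached deterministically at each step from $2+\lceil\log_2S\rceil$ to $H-H'$. There are thus at least $(S-3)(A-2)H/4\gtrsim SAH$ reachable gambles, and all are off-path.

Fix one gamble and raise its probability of the good state to $1/2+a/H'$. Its value becomes $H'/2+a$. State values rise by at most $a$, and only where $\phi=V^*+a$, so $\phi$ remains an upper bound. The optimal return rises from $H'/2+\delta$ to $H'/2+a$.

The KL divergence is $-\frac12\log(1-4a^2/H'^2)\lesssim\delta^2/H^2$. By Lem. C.1, each reachable gamble is asymptotically played $\Omega(H^2\delta^{-2}\log K)$ times in expectation. An episode contains at most one gamble, and an episode containing one has cost $\delta$. Summing over the gambles proves (a).

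(b) The first mistakes are the $A-1$ actions that enter the corridor. Each has $\sigma=0$, $\Delta=\delta$ and $\varepsilon=a\le(1-\lambda)\delta$. For large $K$, the live pairs are those at the initial state and the safe state, so $|\mathrm{Live}|\le AH$. The upper bound of Thm. 5.1 gives the claim. $\square$
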